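\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fixed-Time Distributed Observers and Controllers\\ for Linear Systems with Fixed Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed observation and decentralized control of linear systems are studied under a prescribed information structure. The local protocols are continuous, time-invariant and finite-dimensional, and their states must also converge to zero. Asymptotic stabilization is shown to be possible if and only if all quotient fixed modes are stable and zero is not a decentralized fixed mode. A globally Lipschitz protocol then gives exponential stability. Finite-time stabilization is possible if and only if there is no quotient fixed mode and zero is not a decentralized fixed mode. Any bound on the settling time can then be imposed, uniformly in the initial state. Both designs are input-to-state stable. Thus nonlinear gains can succeed, without a clock, where every linear time-invariant design is unstable, while a fixed mode at zero is a topological obstruction.

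\medskip\noindent
\textit{Keywords:} Distributed observer, decentralized fixed modes, homogeneity, finite-time stability, fixed-time stability, input-to-state stability.
\end{abstract}

\section{Introduction}

In a distributed observer, each node of a network runs a copy of the plant and corrects it with the signals available locally. Choosing the corrections is a problem of decentralized stabilization of the error equation \citep{ParkMartins,WangMorse}. For linear time-invariant (LTI) corrections, solvability is therefore decided by the \emph{fixed modes} of \citet{WangDavison}, the eigenvalues that no decentralized LTI feedback can move.

Nonlinear corrections have been introduced to obtain convergence in finite time \citep{Silm}. \citet{Li} multiply the gains of a linear distributed observer by homogeneous factors of small degree. This gives continuous time-invariant observers with finite/fixed-time convergence and input-to-state stability (ISS), provided that the nodes exchange their entire estimates. Scalar messages suffice for integrator chains on undirected graphs \citep{Aldana25,Aldana26}. In all these settings the unperturbed linear plant also admits a linear observer. Two questions remain. Under which information structures can the goal of \citet{Li} be reached at all? Can nonlinear gains succeed when there is no linear design to upgrade?

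For \emph{time-varying} feedback, stabilizability is well understood. The nodes can signal to each other through the plant \citep{Kobayashi}, and periodic or vibrating gains remove some fixed modes \citep{AndersonMoore,Wang82,Trave}. Those that remain are the \emph{quotient fixed modes} \citep{GongAldeen}. These designs rely on a clock, and a protocol whose whole state converges to an equilibrium cannot contain a persistent one. Smooth time-invariant protocols inherit the fixed modes through linearization. Continuous ones are subject to topological necessary conditions \citep{Brockett,KZ}, which have also been examined for distributed feedback \citep{Mansouri}. To the best of our knowledge, no necessary and sufficient condition is available for them.

This paper gives such a condition for linear plants, both for asymptotic and for finite-time stability (Theorem~\ref{thm:main}). Apart from the quotient fixed modes, the only obstruction is a fixed mode located exactly at zero. For instance, there is a two-node observer structure which can estimate the state of $\dot\chi=\chi$ in any prescribed time, although every smooth design is unstable, and which cannot estimate the state of $\dot\chi=0$ in an asymptotically stable way.

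The construction replaces the clock by the logarithm of the signal to be transmitted. The resulting carrier oscillates whenever the signal moves, and it creates virtual links that are blocked only at zero frequency. Several ingredients are borrowed. Fixed modes are read as a lack of capacity at one frequency, as in \citet{ParkSahai}. The control task is concentrated at one node, as in \citet{CorfmatMorse}. Linear gains are multiplied by slowly varying functions of the error, as in \citet{WPZ} and \citet{Li}, with logarithms in place of small powers. Oscillating functions of the state go back, for another purpose, to \citet{Nussbaum}. The result concerns existence: the gains produced by the proof are very large, and the H\"older nonlinearities of \citet{Li} are not treated.

Section~\ref{sec:pre} collects known facts, and Section~\ref{sec:ps} states the problem. Section~\ref{sec:idea} explains the idea and builds the linear part of the design. The main results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Three computations are placed in the appendices.

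\medskip\noindent\textit{Notation.}
$|\cdot|$ is the Euclidean norm; $\|q\|_{[0,t]}$ and $\|q\|$ are the essential suprema of $|q|$ on $[0,t]$ and on $[0,\infty)$; $\overline{1,N}=\{1,\dots,N\}$; $\mathbb{C}_-$ is the open left half-plane; $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions. A linear system is \emph{minimal} if it is controllable and observable.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and Fixed Modes}

Consider a linear system with $N$ nodes,
\begin{equation}\label{eq:sys}
\dot x=Ax+\sum_{i=1}^N B_iu_i+q_x,\qquad y_i=C_ix+q_{y,i},\qquad x\in\R^n,
\end{equation}
where $q=(q_x,q_{y,1},\dots,q_{y,N})$ is a measurable bounded perturbation. For $S\subseteq\overline{1,N}$, the matrices $B_S$ and $C_S$ collect the $B_i$ and $C_i$ with $i\in S$. We write $B$, $C$ when $S=\overline{1,N}$, and $p$ for the number of rows of $C$.

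The \emph{graph} $\mathcal G$ of \eqref{eq:sys} has an edge $(i,j)$, directed from $j$ to $i\ne j$, if $C_i(sI-A)^{-1}B_j\not\equiv0$. The set of \emph{fixed modes} is
\[
\cF=\bigcap_{K_1,\dots,K_N}\spec\Big(A+\sum_i B_iK_iC_i\Big).
\]
Merging the nodes of each strongly connected component of $\mathcal G$ into a single node gives the quotient system. Its fixed modes form the set $\cQ\subseteq\cF$ of \emph{quotient fixed modes}.

\begin{lem}\label{lem:known}
\begin{itemize}
\item[(a)] \citep{AndersonClements} $\lambda\in\cF$ if and only if there is $S\subseteq\overline{1,N}$ with
\begin{equation}\label{eq:rank}
\rank\begin{pmatrix}A-\lambda I&B_S\\ C_{S^c}&0\end{pmatrix}<n .
\end{equation}
For $N=1$, the fixed modes are thus the uncontrollable or unobservable eigenvalues.
\item[(b)] \citep{WangDavison} Every $\lambda\in\cF$ is a closed-loop eigenvalue for all local dynamic LTI feedbacks $y_i\mapsto u_i$.
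\item[(c)] \citep{CorfmatMorse,BraschPearson} If $\mathcal G$ is strongly connected and $\cF=\emptyset$, there are matrices $K_i$, a column $b\in\im B_1$ and a row $c$ in the row space of $C_1$ such that $(A+\sum_iB_iK_iC_i,\,b,\,c)$ is minimal.
\end{itemize}
\end{lem}

In (c), the first reference gives minimality from node $1$, and the second reduces that node to one input and one output.

\subsection{Stability and Homogeneity}

Let $\dot Z=F(Z,q)$, $Z\in\R^D$, where $F$ is continuous and $F(0,0)=0$, and write $F(Z)=F(Z,0)$. Solutions need not be unique, and every property below is required of all of them. For $q=0$, the origin is \emph{locally finite-time stable} if it is Lyapunov stable and all solutions starting near it vanish after a finite time. It is \emph{fixed-time stable with settling time at most $T$} if it is Lyapunov stable and all solutions vanish for $t\ge T$. The system is \emph{ISS} \citep{Sontag} if
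\[
|Z(t)|\le\beta(|Z(0)|,t)+\alpha_0(\|q\|_{[0,t]})
\]
for some $\beta\in\mathcal{KL}$ and $\alpha_0\in\mathcal K_\infty$. It is \emph{exponentially ISS} if one can take $\beta(s,t)=cse^{-\epsilon t}$ and $\alpha_0(s)=cs$ with $c\ge1$, $\epsilon>0$.

We call $F$ \emph{homogeneous} if $F(e^sZ)=e^sF(Z)$ for all $s\in\R$, that is, homogeneous of degree zero for the standard dilation. We call it \emph{discretely homogeneous} if this holds for all $s\in2\pi\mathbb Z$.

\begin{lem}[\citealp{KZ}]\label{lem:index}
If the origin is locally asymptotically stable for $\dot Z=F(Z)$, then the Brouwer degree of $F$ on every small ball centered at the origin is $(-1)^D$.
\end{lem}

Uniqueness of solutions is not needed here. By \citet{Kurzweil} there is a smooth strict Lyapunov function $V$, and $F$ is homotopic to $-\nabla V$ without zeros on small spheres.

\section{Problem Statement}\label{sec:ps}

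A \emph{protocol} for \eqref{eq:sys} is a family of finite-dimensional systems
\begin{equation}\label{eq:prot}
\dot z_i=f_i(z_i,y_i),\qquad u_i=h_i(z_i,y_i),\qquad i\in\overline{1,N},
\end{equation}
where $f_i$ and $h_i$ are continuous and vanish at the origin. Stability always refers to the full state $Z=(x,z_1,\dots,z_N)$.

Distributed observers are a special case. Let the plant and the sensors be
\[
\dot\chi=A_o\chi+B_ou_o,\qquad y_{o,i}=C_{o,i}\chi ,
\]
with known input $u_o$. Suppose that node $j$ sends only $M_{ij}\hat\chi_j$ to node $i$. The matrices $M_{ij}$ are prescribed, and $M_{ij}\neq0$ exactly on the edges of the communication graph. Node $i$ runs
\begin{equation}\label{eq:obs}
\dot{\hat\chi}_i=A_o\hat\chi_i+B_ou_o+u_i,\qquad
y_i=\Big(C_{o,i}\hat\chi_i-y_{o,i},\ \big(M_{ij}(\hat\chi_j-\hat\chi_i)\big)_{j\ne i}\Big),
\end{equation}
with $u_i$ generated by \eqref{eq:prot}. The vector $x$ of all errors $\hat\chi_i-\chi$ obeys \eqref{eq:sys} with $A=I_N\otimes A_o$ and $B=I$. Plant disturbances, sensor noise and communication noise enter through $q$. For linear plants, the observers of \citet{Li} have this form, with $M_{ij}=I$ on the edges and no states $z_i$.

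The \emph{first aim} is to determine when some protocol makes the origin asymptotically stable. The \emph{second aim} is to determine when it can be made finite-time or fixed-time stable. The \emph{final aim} is to obtain ISS with respect to $q$ in both cases.

\section{Basic Idea of the Design}\label{sec:idea}

A fixed mode $\lambda\notin\cQ$ reflects the fact that some nodes cannot pass enough signals of the form $e^{\lambda t}$ to the others. An LTI protocol cannot change the exponent of such a signal. The Lipschitz map $\xi\mapsto\xi\sin(\Omega\ln|\xi|)$ can: it turns $e^{\lambda t}$ into $e^{\lambda t}\sin(\Omega\lambda t)$, which is a fast oscillation if $\Omega$ is large and $\lambda\neq0$. We use this effect to transmit derivatives of signals along the edges of $\mathcal G$. In this section the transmission is supposed perfect. It is implemented in Section~\ref{sec:design}.

\begin{assum}\label{as}
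The system $(A,B,C)$ is minimal, $n\ge1$, $\mathcal G$ is strongly connected and $0\notin\cF$.
\end{assum}

Place $p$ \emph{links} on every edge, and give each link two \emph{carriers}. Number all the carriers by $k\in\overline{1,\kappa}$, and put $d=(\kappa+1)n+2$. For each edge $(i,j)$, select an entry of $u_j$ and an entry of $y_i$ joined by a nonzero transfer function. A \emph{chain} is the system
\[
\dot w_1=w_2,\quad\dots,\quad\dot w_{d-1}=w_d,\quad\dot w_d=v,
\]
with input $v$ and output $w_1$. Install the following chains:
\begin{itemize}
\item an \emph{input chain} at node $i$ for each entry of $u_i$;
\item a \emph{sending chain} at node $j$ and a \emph{receiving chain} at node $i$ for each link on $(i,j)$;
\item a \emph{carrier chain} at node $j$ for each carrier on $(i,j)$.
\end{itemize}
Each entry of $u_j$ is the output of its input chain, plus the outputs of the carrier chains of the edges for which this entry was selected. In the \emph{ideal system}, the variable $w_2=\dot w_1$ of each sending chain is added to the last equation of the corresponding receiving chain. Node $i$ of the ideal system controls the inputs of its own chains, and it measures $y_i$ and the states of these chains.

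\begin{lem}\label{lem:ideal}
Under Assumption~\ref{as}, the ideal system has a strongly connected graph and no fixed modes.
\end{lem}

\begin{proof}
Its graph contains $\mathcal G$. Fix $\lambda\in\mathbb C$. The closed-loop characteristic polynomial, evaluated at $\lambda$, is a polynomial in the local gains. It is thus enough to find \emph{complex} local gains for which $\lambda$ is not an eigenvalue.

For each chain take $v=(\lambda^d-1)w_1+\bar v$, where $\bar v$ is a linear function of the measurements of its node. In an eigenvector for $\lambda$ one has $w_j=\lambda^{j-1}w_1$ and $w_1=\bar v$, except that for a receiving chain $w_1=\bar v+\lambda w_1^{\rm send}$. Take $\bar v=0$ for all carrier and receiving chains. The carrier chains then vanish, and each link multiplies its signal by $\lambda$.

If $\lambda=0$, take $\bar v=0$ for the sending chains, and let the input chains produce $u_i=K_iy_i$ with $A+\sum_iB_iK_iC_i$ invertible. Then $x=0$, and the whole eigenvector vanishes.

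If $\lambda\ne0$, choose for each of the $p$ entries of $Cx$ a directed spanning tree rooted at the node that measures it. Relay the entry along this tree, using one link per edge and the factor $1/\lambda$ in each sending chain. Unused links get $\bar v=0$. Every node now has $Cx$ among its measurements, so the input chains can produce $u=KCx$ for any $K$. By minimality and Lemma~\ref{lem:known}(a), $K$ can be chosen with $\lambda\notin\spec(A+BKC)$. Again the eigenvector vanishes.
\end{proof}

Let $\bar n$ be the order of the ideal system. Apply to it the local gains of Lemma~\ref{lem:known}(c), and drive the resulting scalar input of node $1$ by a \emph{master chain} of length $\bar n$ with input $v_0$. For $q=0$ this gives
\[
\dot X=\bA X+\bb_0v_0,\qquad X\in\R^\nu,\quad \nu=2\bar n,
\]
with a scalar output $\bc_0X$ measured by node $1$.

If $k,k'$ are the carriers of a link and $w_1$ is the output of its sending chain, put $\xi_k=w_1$ and $\xi_{k'}=-w_1$. The \emph{message} of any carrier $k$ is
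\[
m_k=\max\{\dot\xi_k,0\}.
\]
Since $w_2=m_k-m_{k'}$, the ideal transmissions contribute a term $\sum_k\bg_km_k$ to $\bA X$, where $\pm\bg_k$ is the unit vector of the last state of a receiving chain. Up to sign, $\xi_k,\dot\xi_k,\ddot\xi_k$ are coordinates of $X$ known to the sender. Finally, let $\bb_k$ be the unit vector of the state number $d_k=(\kappa-k+1)n$ of the $k$-th carrier chain.

\begin{lem}\label{lem:struct}
\begin{itemize}
\item[(a)] The pair $(\bA,\bb_0)$ is controllable, and $\bc_0\bA^j\bb_0=0$ for $0\le j<\bar n$. The vector $X$ is a linear function of the state of the master chain and of $\bc_0\bA^jX$, $0\le j<\bar n$.
\item[(b)] For each carrier $k$ there are an integer $r_k\le\nu$ and a row $\bc_k$, with $\bc_kX$ measured by the receiving node, such that $\bc_k\bA^{r_k-1}\bb_k=1$ and $\bc_k\bA^j\bb_k=0$ for $0\le j<r_k-1$. Moreover, for $0\le j<r_k$, the row $\bc_k\bA^j$ annihilates $\bb_0,\dots,\bb_{k-1}$ and $\bg_1,\dots,\bg_\kappa$.
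\end{itemize}
\end{lem}

\begin{proof}
(a) Adding integrators at the input of a controllable pair preserves controllability. The other two claims follow from the length of the master chain and from observability in Lemma~\ref{lem:known}(c).

(b) Let $\bc_kX$ be the output entry selected for the edge of $k$, scaled so that the first nonzero Markov parameter of the selected transfer function is $1$. Let $n_k\le n$ be the relative degree of that function, and put $r_k=d_k+n_k\le d$. Write $\bA=\bA_0+\mathbf{GK}$, where $\bA_0$ describes the plant and all chains with zero chain inputs and no transmissions, and the columns of $\mathbf G$ are the input vectors of the chains of length $d$, the master chain excluded. Then $\bc_k\bA_0^j\mathbf G=0$ for $j<d$, so $\bc_k\bA^j=\bc_k\bA_0^j$ for $j\le d$. This proves the claims for $\bb_0$ and the $\bg_l$. The $x$-component of $\bA_0^j\bb_l$, $l\ge1$, is zero for $j<d_l$. For $j\ge d_l$ it is $A^{j-d_l}$ times the selected column of $B$. This proves the claim for $\bb_k$. It also proves the claim for $1\le l<k$, since then $d_l\ge d_k+n\ge r_k$.
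\end{proof}

\section{Nonlinear Protocol Design}\label{sec:main}

\begin{thm}\label{thm:main}
Consider any system \eqref{eq:sys} and protocols \eqref{eq:prot}.

\smallskip\noindent
{\rm(I)} The following statements are equivalent:
\begin{itemize}
\item[(a)] some protocol makes the origin locally asymptotically stable;
\item[(b)] $\cQ\subset\mathbb C_-$ and $0\notin\cF$;
\item[(c)] some globally Lipschitz protocol makes the closed loop exponentially ISS and discretely homogeneous.
\end{itemize}
{\rm(II)} The following statements are equivalent:
\begin{itemize}
\item[(a)] some protocol makes the origin locally finite-time stable;
\item[(b)] $\cQ=\emptyset$ and $0\notin\cF$;
\item[(c)] for every $T>0$, some protocol makes the closed loop ISS and, for $q=0$, fixed-time stable with settling time at most $T$.
\end{itemize}
\end{thm}

For comparison, LTI stabilization requires $\cF\subset\mathbb C_-$, and time-varying stabilization requires only $\cQ\subset\mathbb C_-$. The proof is completed in Section~\ref{sec:general}.

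\subsection{The Topological Obstruction}

\begin{pro}\label{pro:obst}
If $0\in\cF$, no protocol makes the origin locally asymptotically stable. If $\cF$ contains a real $\lambda>0$, no protocol with a homogeneous closed loop does so.
\end{pro}

\begin{proof}
Let $\lambda\in\cF$ be real, let $F$ be the closed-loop vector field, and put $F_\lambda(Z)=F(Z)-\lambda Z$. We show first that $F_\lambda$ has degree zero on every ball on whose boundary it does not vanish.

Take $S$ as in \eqref{eq:rank}, and set
\[
\mathcal X=\{x:\ C_{S^c}x=0,\ (A-\lambda I)x\in\im B_S\}.
\]
Replace $B_S$ in \eqref{eq:rank} by a basis of its image. The kernel of the resulting matrix has dimension greater than $\rank B_S$ and projects bijectively onto $\mathcal X$. Hence $\dim\mathcal X>\rank B_S$. Let $\mathcal Z_S$ be the space of the states $z_i$, $i\in S$, and consider the subspaces $\mathcal U=\mathcal X\oplus\mathcal Z_S$ and $\mathcal W=\im B_S\oplus\mathcal Z_S$ of the closed-loop state space. A shift of $Z$ by an element of $\mathcal U$ leaves $z_i,y_i,u_i$ unchanged for $i\notin S$, so it changes $F_\lambda$ by an element of $\mathcal W$. With $\Pi,\Pi'$ the orthogonal projections onto $\mathcal W^\perp,\mathcal U^\perp$, we therefore have
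\[
\Pi F_\lambda=G\circ\Pi',\qquad G:\mathcal U^\perp\to\mathcal W^\perp\ \text{continuous},\qquad\dim\mathcal U^\perp<\dim\mathcal W^\perp .
\]
The image of a smooth map between these spaces has measure zero. So $G$ can be approximated uniformly on compact sets by maps $\tilde G$ without zeros. The maps $F_\lambda+(\tilde G-G)\circ\Pi'$ have no zeros and approximate $F_\lambda$. The degree is thus zero.

For $\lambda=0$ this contradicts Lemma~\ref{lem:index}. Now let $\lambda>0$, and let $F$ be homogeneous and asymptotically stable. Then $F(Z)\ne sZ$ for $Z\neq0$ and $s\ge0$, since otherwise all positive multiples of $e^{st}Z$ would be solutions. By homotopy, $F_\lambda$ and $F$ have the same degree, and the contradiction is the same.
\end{proof}

\subsection{Protocol for Strongly Connected Systems}\label{sec:design}

Let Assumption~\ref{as} hold. Introduce the gain function and the exponents
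\begin{equation}\label{eq:gain}
\Lambda(s)=\Lambda_0+\eta\ln^2|s|,\qquad \mu=4\nu,\qquad a_k=\mu^{2k+2},\qquad M=a_{\kappa+1},
\end{equation}
where $\Lambda_0$ is a large integer. The choice $\eta=0$ will give exponential stability, and $\eta=1$ fixed-time stability. The function $\sqrt\Lambda$ is $1$-Lipschitz in $\ln|s|$. Hence, for $\Lambda_0\ge16M^2$ and $|c|\le M$,
\begin{equation}\label{eq:mono}
\frac12\le\frac{d\ln(s\Lambda(s)^c)}{d\ln s}\le\frac32\qquad(s>0),
\end{equation}
so $s\mapsto s\Lambda(s)^c$ extends to a $\mathcal K_\infty$ function. All expressions below are extended by continuity where the argument of $\Lambda$ is zero.

The \emph{differentiator} $\mathcal D(r,b)$ with scalar input $y$ is
\begin{equation}\label{eq:diff}
\dot\zeta_j=\zeta_{j+1}-\binom{r+1}{j+1}\Lambda(\omega)^{b(j+1)}\omega,\qquad
\omega=\zeta_0-y,\qquad 0\le j\le r,\quad \zeta_{r+1}=0 .
\end{equation}
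The protocol consists of the chains and local gains of Section~\ref{sec:idea}, without the ideal transmissions, and of three kinds of nonlinear blocks.

\smallskip\noindent\emph{Modulators.} The sender of carrier $k$ adds to the equation number $d_k$ of its carrier chain the signal
\begin{equation}\label{eq:mod}
\sigma_k=\min\big\{m_k,\ |\xi_k|\Lambda(\xi_k)^{a_k}\big\}\sin\Phi_k(|\xi_k|),\qquad
\Phi_k(s)=\int_1^s\Lambda(\tau)^{a_k}\frac{d\tau}{\tau}.
\end{equation}

\noindent\emph{Demodulators.} The receiver feeds its measurement of $\bc_kX$ to a slow differentiator $\mathcal D(r_k,a_k/\mu)$ with state $\zeta^-$ and to a fast one $\mathcal D(r_k,\mu a_k)$ with state $\zeta^+$. In its receiving chain it uses, in place of $m_k$,
\begin{equation}\label{eq:demod}
\hat m_k=\tfrac\pi2\,\big|\zeta^+_{r_k}-\zeta^-_{r_k}\big| .
\end{equation}

\noindent\emph{Master feedback.} Node $1$ feeds its measurement of $\bc_0X$ to $\mathcal D(\bar n-1,\mu)$. It forms $\hat X$ by substituting $\zeta_j$ for $\bc_0\bA^jX$ in Lemma~\ref{lem:struct}(a). Let $Y=\mathbf TX$ be companion coordinates for $(\bA,\bb_0)$, in which $\dot Y_j=Y_{j+1}$ for $j<\nu$ and $\dot Y_\nu=\mathbf aY+v_0$. With $\hat Y=\mathbf T\hat X$, node $1$ applies
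\begin{equation}\label{eq:master}
v_0=-\mathbf a\hat Y-\sum_{j=1}^{\nu}\binom{\nu}{j-1}\Lambda(|\hat Y|)^{2(\nu-j+1)}\,\hat Y_j .
\end{equation}

This is a protocol of the form \eqref{eq:prot}. Its order does not depend on $\Lambda_0$, and each $u_i$ is linear in $z_i$. For $\eta=0$, the differentiators and \eqref{eq:master} are linear, and
\[
\sigma_k=\min\{m_k,\Omega|\xi_k|\}\sin(\Omega\ln|\xi_k|),\qquad\Omega=\Lambda_0^{a_k}\in\mathbb Z .
\]
This function is continuous, with gradient bounded by $1+\Omega+\Omega^2$ almost everywhere off $\xi_k=0$. So for $\eta=0$ the protocol is globally Lipschitz and the closed loop is discretely homogeneous.

Let $W$ collect the states of all differentiators. Then $Z=(X,W)$ and, with a constant matrix $\mathbf E$,
\begin{equation}\label{eq:cl}
\dot X=\bA X+\bb_0v_0+\sum_{k=1}^\kappa\bb_k\sigma_k+\sum_{k=1}^\kappa\bg_k(\hat m_k-m_k)+\mathbf Eq .
\end{equation}
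The input of each differentiator is $\bc_kX$, for some $k\ge0$, plus a fixed linear function of $q$.

\subsection{Stability and Robustness Analysis}

Put $\alpha(s)=s\Lambda(s)^{-M}$ and $\bar\alpha(s)=2s\Lambda(s)$. Both are of class $\mathcal K_\infty$.

\begin{pro}\label{pro:est}
Let Assumption~\ref{as} hold, let $\eta\in\{0,1\}$, and let $\Lambda_0$ be large enough. Then every maximal closed-loop solution is defined for all $t\ge0$ and satisfies
\begin{equation}\label{eq:est}
|Z(t)|\le\bar\alpha\big(\max\{\bar\rho(t),\ \alpha^{-1}(\|q\|)\}\big),
\end{equation}
where $\bar\rho\ge0$ solves $\dot{\bar\rho}=-\bar\rho\Lambda(\bar\rho)$ with $\bar\rho(0)=\alpha^{-1}(|Z(0)|)$. For $\eta=0$ the closed loop is exponentially ISS. For $\eta=1$ it is ISS and, when $q=0$, fixed-time stable with settling time at most $\pi/\sqrt{\Lambda_0}$.
\end{pro}

\begin{proof}
Fix $\rho_*>\alpha^{-1}(\|q\|)$ and put $\varrho(t)=\max\{\bar\rho(t),\rho_*\}$. We claim that, as long as the solution exists,
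\begin{equation}\label{eq:claim}
|X|<\varrho,\qquad |W|<\varrho\Lambda(\varrho).
\end{equation}
This holds at $t=0$. Suppose that it first fails at $t_*>0$, and set
\[
\rho=\varrho(t_*),\qquad L=\Lambda(\rho)\ge\Lambda_0,\qquad t_j=\max\{0,t_*-j/L\},\qquad I_j=[t_j,t_*]\quad(0\le j\le3).
\]
We write $a\lesssim b$ if $a\le cb$ with a constant $c$ that depends only on the linear data of Section~\ref{sec:idea}. In particular, $c$ is independent of $\Lambda_0$, $\rho$, $q$ and the solution. Appendix~\ref{app:A} shows that, on $I_3$,
\begin{equation}\label{eq:apriori}
|X|\lesssim\rho,\qquad|W|\lesssim\rho L,\qquad|q|\le\rho L^{-M},\qquad\text{and}\quad|Z(0)|\lesssim\rho L^{-M}\ \text{ if }t_3=0 .
\end{equation}
The following four facts hold for a small fixed $\delta\in(0,\frac12)$ and all large $\Lambda_0$. The first two are proved in Appendix~\ref{app:A}, the third in Appendix~\ref{app:B} and the fourth in Appendix~\ref{app:C}. In (F2) and (F3), $j\in\{1,2,3\}$.

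\begin{itemize}
\item[(F1)] If $0\le c\le M$ and $|s'|\le|s|\le\rho L^{3M}$, then $|s'|\,|\Lambda(s)^c-L^c|\le L^c(\delta|s'|+\rho L^{-M})$.

\item[(F2)] Let $H$ be a companion matrix of $(s+1)^r$ with $r\le\nu+1$, and let $\ell\ge L^2$. Suppose that $|\dot\varepsilon-\ell H\varepsilon|\lesssim\ell(\delta|\varepsilon|+E)$ on $I_j$, with $E$ constant, and that $|\varepsilon(t_j)|\lesssim|Z(t_j)|$. Then $|\varepsilon|\lesssim E+\rho L^{-M}$ on $I_{j-1}$.

\item[(F3)] Suppose that, on $I_j$, the input of a differentiator $\mathcal D(r,b)$ of the protocol is within $E_0$ of a function $f$ whose $r$-th derivative is $E_1$-Lipschitz. Suppose also that $|f^{(i)}(t_j)|\lesssim|X(t_j)|$ for $i\le r$. Then, on $I_{j-1}$,
\[
|\zeta_i-f^{(i)}|\lesssim L^{\nu b}(E_0+\rho L^{-M})+L^{-b}E_1,\qquad 0\le i\le r .
\]

\item[(F4)] For every interval $J\subseteq I_3$,
\[
\Big|\int_J\sigma_k\,dt\Big|+\Big|\int_J\big(\tfrac\pi2|\sigma_k|-m_k\big)dt\Big|\lesssim\rho L^{-a_k/2}.
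\]
Moreover, there is a function $\tilde\sigma_k$ on $I_3$ with $|\tilde\sigma_k|\le|X|$, $|\tilde\sigma_k-\sigma_k|\le\rho L^{-M}$ and Lipschitz constant $\lesssim\rho L^{2a_k}$.
\end{itemize}

By \eqref{eq:apriori} and (F1), on $I_3$ we have
\begin{equation}\label{eq:crude}
|\sigma_k|\le m_k\lesssim\rho,\qquad\hat m_k\lesssim\rho L,\qquad|v_0|\lesssim\rho L^{2\nu+1}.
\end{equation}
The \emph{response} to a signal $g$ on $I_j$ is the solution of $\dot P=\bA P+g$ with $P(t_j)=0$. Since $I_j$ has length at most $1$, Gronwall's inequality gives $|P|\lesssim\sup_{t\in I_j}|\int_{t_j}^tg|$.

\smallskip\noindent\emph{Step 1: the messages are received.}
Fix $k$. Let $P^-$ and $P^+$ be the responses on $I_3$ to
\[
\mathbf Eq+\sum_{l\ge k}\bb_l\sigma_l
\qquad\text{and}\qquad
\mathbf Eq+\bb_k(\sigma_k-\tilde\sigma_k)+\sum_{l>k}\bb_l\sigma_l ,
\]
respectively. By (F4), $|P^-|\lesssim\rho L^{-a_k/2}$ and $|P^+|\lesssim\rho L^{-a_{k+1}/2}$. Put $X^\pm=X-P^\pm$ and $f_\pm=\bc_kX^\pm$. By \eqref{eq:cl} and Lemma~\ref{lem:struct}(b), $f_\pm^{(i)}=\bc_k\bA^iX^\pm$ for $i<r_k$, and
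\begin{equation}\label{eq:der}
f_-^{(r_k)}=\bc_k\bA^{r_k}X^-,\qquad f_+^{(r_k)}=\bc_k\bA^{r_k}X^++\tilde\sigma_k .
\end{equation}
By \eqref{eq:crude} and (F4), these two functions have Lipschitz constants $\lesssim\rho L^{2\nu+1}$ and $\lesssim\rho L^{2a_k}$. Apply (F3) to the slow differentiator with $f_-$ and to the fast one with $f_+$. On $I_2$, for $i\le r_k$,
\begin{align*}
|\zeta_i^--f_-^{(i)}|&\lesssim\rho\big(L^{\nu a_k/\mu-a_k/2}+L^{2\nu+1-a_k/\mu}\big),\\
|\zeta_i^+-f_+^{(i)}|&\lesssim\rho\big(L^{\nu\mu a_k-a_{k+1}/2}+L^{2a_k-\mu a_k}\big).
\end{align*}
Since $\mu=4\nu$, $a_k\ge\mu^4$ and $a_{k+1}=\mu^2a_k$, all four exponents are at most $-\mu^2$. Subtracting the identities \eqref{eq:der} gives $|\zeta^+_{r_k}-\zeta^-_{r_k}-\sigma_k|\lesssim\rho L^{-\mu^2}$ on $I_2$. By \eqref{eq:demod} and (F4),
\begin{equation}\label{eq:weak}
\Big|\int_J(\hat m_k-m_k)\,dt\Big|\lesssim\rho L^{-\mu^2}\qquad\text{for every interval }J\subseteq I_2 .
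\end{equation}

\noindent\emph{Step 2: node $1$ recovers the state.}
Let $P$ be the response on $I_2$ to the last three terms of \eqref{eq:cl}. By (F4) and \eqref{eq:weak}, $|P|\lesssim\rho L^{-\mu^2}$. The function $X^0=X-P$ solves $\dot X^0=\bA X^0+\bb_0v_0$. By Lemma~\ref{lem:struct}(a), $f=\bc_0X^0$ has derivatives $f^{(i)}=\bc_0\bA^iX^0$ for $i\le\bar n$, all of size $\lesssim\rho$. By (F3), the errors of the master differentiator on $I_1$ are $\lesssim\rho(L^{\nu\mu-\mu^2}+L^{-\mu})$. Hence
\begin{equation}\label{eq:Xhat}
|\hat X-X^0|\lesssim\rho L^{-\mu}\qquad\text{on }I_1 .
\end{equation}

\noindent\emph{Step 3: the state contracts.}
Put $\ell=L^2$ and $\varepsilon_j=(\mathbf TX^0)_j/\ell^{j-1}$ for $1\le j\le\nu$. If $\Lambda(|\hat Y|)$ were replaced by $L$ and $\hat X$ by $X^0$ in \eqref{eq:master}, we would have $\dot\varepsilon=\ell H\varepsilon$, with $H$ the companion matrix of $(s+1)^\nu$. By \eqref{eq:Xhat} and by (F1) with $s=|\hat Y|$ and $s'=\hat Y_j$,
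\[
|\dot\varepsilon-\ell H\varepsilon|\lesssim\ell\big(\delta|\varepsilon|+\rho L^{-\mu}\big)\qquad\text{on }I_1 .
\]
Now (F2) gives $|\varepsilon(t_*)|\lesssim\rho L^{-\mu}$, and so $|X(t_*)|\lesssim\rho L^{2\nu-\mu}\le\rho/L$. By Steps 1 and 2, every differentiator state at $t_*$ differs by $\lesssim\rho$ from a derivative $f^{(i)}(t_*)$ of size $\lesssim\rho$. Thus $|W(t_*)|\lesssim\rho$. For large $\Lambda_0$, these bounds show that \eqref{eq:claim} holds at $t_*$, a contradiction.

\smallskip
So \eqref{eq:claim} always holds. The solution is bounded, hence defined for all $t\ge0$, and letting $\rho_*$ decrease to $\alpha^{-1}(\|q\|)$ gives \eqref{eq:est}. By causality, $\|q\|$ may be replaced there by $\|q\|_{[0,t]}$. Since $\bar\rho(t)\le e^{-\Lambda_0t}\bar\rho(0)$, the closed loop is ISS. For $\eta=0$, the functions $\alpha,\bar\alpha$ are linear, which gives exponential ISS. For $\eta=1$, $\bar\rho$ reaches zero before the time $\int_\R d\theta/(\Lambda_0+\theta^2)=\pi/\sqrt{\Lambda_0}$.
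\end{proof}

\subsection{Arbitrary Information Structures}\label{sec:general}

Number the strongly connected components of $\mathcal G$ by $l\in\overline{1,\bar N}$, so that no edge leads from a component to one with a larger number.

\begin{lem}\label{lem:tri}
There are coordinates $x=(\bar x_1,x_1,\dots,\bar x_{\bar N},x_{\bar N},\bar x_{\bar N+1})$, with some blocks possibly void, in which $A$ is block upper triangular and the following holds.
\begin{itemize}
\item[(a)] The inputs of component $l$ act only on $x_l$ and earlier blocks. Its outputs depend only on $x_l$ and later blocks.
\item[(b)] The diagonal subsystem $\Sigma_l$, with state $x_l$ and the nodes of component $l$, is minimal. Its graph is strongly connected, and its fixed modes belong to $\cF$.
\item[(c)] $\cQ=\bigcup_l\spec\bar A_l$, where $\bar A_l$ is the diagonal block of $A$ for $\bar x_l$.
\end{itemize}
\end{lem}

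\begin{proof}
This is a repeated Kalman decomposition. Let $\mathcal R_l$ be the subspace reachable from the components $1,\dots,l$. It is $A$-invariant, and the outputs of all later components vanish on it. Let $\mathcal N_l$ be the largest $A$-invariant subspace of $\mathcal R_l$ on which the outputs of component $l$ vanish. Then
\[
0\subseteq\mathcal N_1\subseteq\mathcal R_1\subseteq\dots\subseteq\mathcal N_{\bar N}\subseteq\mathcal R_{\bar N}\subseteq\R^n .
\]
Coordinates adapted to this flag give (a). The system $\Sigma_l$ induced on $\mathcal R_l/\mathcal N_l$ is a minimal realization of the transfer matrix from component $l$ to itself, so its graph is that component. By (a), static output feedback inside the components preserves the triangular form. The only diagonal block changed by the gain of component $l$ is that of $\Sigma_l$. This gives the last claim of (b) and, with Lemma~\ref{lem:known}(a) for one node, also (c).
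\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts, (c) clearly implies (a). Attach the protocol states of component $l$ to the block $x_l$. By Lemma~\ref{lem:tri}(a), every closed loop is then a cascade in which each block is driven only by later ones.

\emph{(a) implies (b).} Proposition~\ref{pro:obst} gives $0\notin\cF$. Fix $l$, let $q=0$, and let all blocks after $\bar x_l$ be identically zero. Then $\bar x_l(t)=e^{\bar A_lt}\bar x_l(0)$. The equations of the earlier blocks have a solution by Peano's theorem. For small initial states it is bounded by stability, hence defined for all $t\ge0$. So asymptotic stability forces $\bar A_l$ to be Hurwitz, and finite-time stability forces $\bar x_l$ to be void. Lemma~\ref{lem:tri}(c) gives (b).

\emph{(b) implies (c).} Every nonvoid $\Sigma_l$ satisfies Assumption~\ref{as}. Give it the protocol of Section~\ref{sec:design}, with $\eta=0$ in part (I) and $\eta=1$ in part (II). Set the inputs of the remaining components to zero. The perturbation acting on each block is a linear function of $q$ and of the later blocks. In part (I), every block is exponentially ISS, by Proposition~\ref{pro:est} or because $\bar A_l$ is Hurwitz. In part (II), the blocks $\bar x_l$ are void and every other block is ISS. Both properties pass to cascades by the usual application of the estimates on $[0,t/2]$ and $[t/2,t]$, which does not use uniqueness of solutions. Finally, in part (II) take $\pi/\sqrt{\Lambda_0}\le T/\bar N$. For $q=0$ the blocks vanish one after another, starting from the last, each within the time $T/\bar N$.
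\end{proof}

\begin{cor}\label{cor:obs}
Let the communication graph of \eqref{eq:obs} be strongly connected. An observer \eqref{eq:prot}, \eqref{eq:obs} with a locally finite-time stable error equation exists if and only if
\begin{itemize}
\item[(i)] for every $\lambda\in\mathbb C$, the equations $A_oe_i=\lambda e_i$, $C_{o,i}e_i=0$, $M_{ij}(e_j-e_i)=0$, taken over all $i\ne j$, have only the zero solution, and
\item[(ii)] zero is not a fixed mode of the error equation.
\end{itemize}
In that case the error equation can be made ISS and fixed-time stable, with any prescribed bound on the settling time. Condition (ii) always holds if $A_o$ is invertible.
\end{cor}

\begin{proof}
The transfer matrix from $u_j$ to $y_i$, $j\ne i$, reduces to $M_{ij}(sI-A_o)^{-1}$, so $\mathcal G$ is the communication graph. Since $B=I$, the set $\cQ$ consists of the unobservable eigenvalues, and (i) is the Hautus test for $\cQ=\emptyset$. Also $\cF\subseteq\spec A_o$. Apply Theorem~\ref{thm:main}(II).
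\end{proof}

\begin{remark}
The design of Theorem~\ref{thm:main}(I) tolerates a quasilinear term with a small Lipschitz constant. Suppose that $|q|\le\tau|Z|$ with $\tau\le1/(8c^2)$, where $c,\epsilon$ are the constants of exponential ISS. Then $\sup|Z|\le2c|Z(0)|$, and therefore $|Z(t)|\le(ce^{-\epsilon t}+\frac14)|Z(0)|$. Iterating this bound gives exponential stability.
\end{remark}

\section{Examples}\label{sec:ex}

The exponents \eqref{eq:gain} are chosen to make the proof short and are too large for simulation. The two examples are therefore analytical.

\subsection{On a Distributed Observer with a Narrow Link}

Let $\dot\chi=\lambda\chi$ with $\chi\in\R^2$ and $\lambda\in\R$. Node $1$ measures $\chi$, and node $2$ has no sensor. Let $M_{12}=I_2$ and $M_{21}=(1\ \ 0)$, so that node $2$ receives a single scalar. Condition (i) of Corollary~\ref{cor:obs} holds. For $S=\{1\}$, the matrix in \eqref{eq:rank} has rank $3<4$, so $\cF=\{\lambda\}$.

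If $\lambda>0$, every continuously differentiable design is unstable, by linearization and Lemma~\ref{lem:known}(b). Homogeneous designs fail by Proposition~\ref{pro:obst}. Nevertheless, there are a globally Lipschitz observer that converges exponentially and a continuous one that converges in any prescribed time. If $\lambda=0$, no observer \eqref{eq:prot}, \eqref{eq:obs} is even locally asymptotically stable.

\subsection{On a Fixed Mode Caused by a Zero}

For real $\lambda\neq-1$, take a minimal realization of
\[
y_2=\frac{1}{s-\lambda}\,u_1,\qquad y_1=\frac{s-\lambda}{(s+1)^2}\,u_2 .
\]
The graph is strongly connected, so $\cQ=\emptyset$. Local gains give the characteristic polynomial $(s-\lambda)\big((s+1)^2-K_1K_2\big)$, so $\cF=\{\lambda\}$. Only node $2$ sees this mode, only node $1$ acts on it, and the path from node $2$ to node $1$ blocks $e^{\lambda t}$. By Theorem~\ref{thm:main}, fixed-time stabilization by a protocol \eqref{eq:prot} is possible exactly when $\lambda\neq0$.

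\section{Conclusion}

For linear systems, we have characterized the information structures under which continuous time-invariant protocols achieve asymptotic or fixed-time stability. Besides the quotient fixed modes, the only obstruction is a fixed mode at zero. Whenever stabilization is possible, it can be made global and ISS. Homogeneity of degree zero for the standard dilation cannot overcome a positive real fixed mode, whereas discrete homogeneity can. It remains open whether homogeneous protocols can overcome nonreal fixed modes, how far the gains and the order can be reduced, and which H\"older nonlinearities are admissible in the presence of fixed modes.

\appendix

\section{Proof of \eqref{eq:apriori}, (F1) and (F2)}\label{app:A}

Recall that $\sqrt\Lambda$ is $1$-Lipschitz in $\ln|s|$. Since $|\frac d{dt}\ln\varrho|\le\Lambda(\varrho)$, we get $|\frac d{dt}\Lambda(\varrho)^{-1/2}|\le1$. The length of $I_3$ is at most $3/L$. So, for large $\Lambda_0$, we have $L/2\le\Lambda(\varrho)\le2L$ on $I_3$, and hence $\rho\le\varrho\le e^6\rho$ there. The non-strict form of \eqref{eq:claim} holds on $[0,t_*]$, while $\|q\|\le\alpha(\rho)$ and $|Z(0)|\le\alpha(\varrho(0))$. This proves \eqref{eq:apriori}.

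If $\rho L^{-3M}\le|s|\le\rho L^{3M}$, then $|\sqrt{\Lambda(s)}-\sqrt L|\le3M\ln L$. For large $\Lambda_0$ it follows that
\begin{equation}\label{eq:ratio}
\big|(\Lambda(s)/L)^c-1\big|\le\delta\qquad\text{for }|c|\le M,\quad\rho L^{-3M}\le|s|\le\rho L^{3M}.
\end{equation}
This gives (F1) in that range. For smaller $|s|$, \eqref{eq:mono} and \eqref{eq:ratio} show that $|s'|\Lambda(s)^c$ and $|s'|L^c$ are both at most $2\rho L^{c-3M}$, and (F1) holds again.

For (F2), let $R$ be the positive definite solution of $RH+H^\top R=-I$, and put $V=(\varepsilon^\top R\varepsilon)^{1/2}$. Only finitely many matrices $H$ occur, and in each use of (F2) the constant in the hypothesis is independent of $\delta$. So $\delta$ can be fixed so small that $\dot V\le\ell(-c_1V+c_2E)$ with constants $c_1,c_2>0$. Thus
\[
|\varepsilon(t)|\lesssim e^{-c_1\ell(t-t_j)}|Z(t_j)|+E .
\]
If $t_j=0$, the first term is $\lesssim\rho L^{-M}$ by \eqref{eq:apriori}. Otherwise $t-t_j\ge1/L$ on $I_{j-1}$, and the first term is $\lesssim e^{-c_1L}\rho L\lesssim\rho L^{-M}$.

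\section{Proof of (F3)}\label{app:B}

This is the standard error bound for high-gain differentiators \citep{VasiljevicKhalil}, with the gain frozen by (F1). Every differentiator of the protocol has $r\le\nu$, $b\ge2$ and $(r+1)b\le M$, and $|\omega|\lesssim\rho L$ on $I_3$. Put $\ell=L^b$ and $\varepsilon_i=(\zeta_i-f^{(i)})/\ell^i$ for $0\le i\le r$. Then $|\omega-\varepsilon_0|\le E_0$, and \eqref{eq:diff} gives
\[
\dot\varepsilon_i=\ell\varepsilon_{i+1}-\binom{r+1}{i+1}\ell^{-i}\Lambda(\omega)^{b(i+1)}\omega ,
\]
where $\varepsilon_{r+1}$ stands for $-f^{(r+1)}/\ell^{r+1}$. By (F1) with $s=s'=\omega$, the vector $\varepsilon=(\varepsilon_0,\dots,\varepsilon_r)$ satisfies
\[
|\dot\varepsilon-\ell H\varepsilon|\lesssim\ell\big(\delta|\varepsilon|+E_0+\rho L^{-M}+\ell^{-r-1}E_1\big),
\]
where $H$ is a companion matrix of $(s+1)^{r+1}$. Also $|\varepsilon(t_j)|\lesssim|Z(t_j)|$. Apply (F2) and multiply by $\ell^i\le\ell^r$.

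\section{Proof of (F4)}\label{app:C}

We drop the index $k$. On $I_3$, the functions $\xi,\dot\xi,\ddot\xi$ are bounded by $e^6\rho$. Let $g$ be a function on $[-e^6\rho,e^6\rho]$ with finitely many discontinuities and $|g|\le1$, whose primitive $G(s)=\int_0^sg$ satisfies $|G|\lesssim\rho L^{-a}$. We claim that
\begin{equation}\label{eq:osc}
\Big|\int_Jm\,g(\xi)\,dt\Big|\lesssim\rho L^{-a/2}.
\end{equation}
Indeed, put $\vartheta=\min\{1,L^{a/2}m/\rho\}$. Then $|m-\vartheta\dot\xi|\le\rho L^{-a/2}$ and $|\dot\vartheta|\lesssim L^{a/2}$. Integration by parts gives
\[
\Big|\int_J\vartheta\,\frac{d}{dt}G(\xi)\,dt\Big|\lesssim\rho L^{-a}\big(1+L^{a/2}\big),
\]
and \eqref{eq:osc} follows.

Let $h$ be $\sin$ or $\frac\pi2|\sin|-1$. Both are periodic with zero mean, so $h$ has a bounded primitive. By \eqref{eq:mono}, the function $1/\Phi'(s)=s\Lambda(s)^{-a}$ increases from zero. Integration by parts and \eqref{eq:ratio} give
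\[
\Big|\int_0^sh(\Phi(\tau))\,d\tau\Big|\lesssim s\Lambda(s)^{-a}\lesssim\rho L^{-a},\qquad0<s\le e^6\rho .
\]
So \eqref{eq:osc} applies to $g(s)=h(\Phi(|s|))$. This proves the integral bounds of (F4) with $m\sin\Phi(|\xi|)$ in place of $\sigma$. The two signals differ by at most $m$, and only where $|\xi|\Lambda(\xi)^a<m\lesssim\rho$. By (F1), this forces $|\xi|\le c\rho L^{-a}$ for a constant $c$. Applying \eqref{eq:osc} to the indicator function of $[-c\rho L^{-a},c\rho L^{-a}]$ shows that the difference has $L^1$ norm $\lesssim\rho L^{-a/2}$. The integral bounds follow.

Finally, put
\[
\tilde\sigma=\operatorname{sign}(\sigma)\max\{|\sigma|-\rho L^{-M},0\}.
\]
Then $|\tilde\sigma|\le m\le|X|$ and $|\tilde\sigma-\sigma|\le\rho L^{-M}$. Where $\tilde\sigma\ne0$ we have $|\xi|\Lambda(\xi)^a>\rho L^{-M}$. By \eqref{eq:mono} and \eqref{eq:ratio}, this implies $|\xi|\ge\rho L^{-3M}$ and $\Lambda(\xi)^a\le2L^a$. On this set, the minimum in \eqref{eq:mod} has time derivative $\lesssim\rho L^a$. Its product with $|\frac d{dt}\Phi(|\xi|)|$ is at most $\Lambda(\xi)^{2a}|\dot\xi|\lesssim\rho L^{2a}$. Since $\tilde\sigma$ is continuous and vanishes elsewhere, its Lipschitz constant is $\lesssim\rho L^{2a}$.

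\end{document}
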